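# Small Confidence Radii in Linear Bandits Require Independent Low-Rank Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a linear bandit on a finite arm set can pool all its observations and still use a confidence radius much smaller than $\sqrt d$. Coordinate Basis Linear Bandits obtain radius $\widetilde O(\sqrt l)$ by fitting each rank-$l$ cluster separately, which discards what the clusters reveal about one another. We prove that a small radius survives pooling only if the arm set splits into low-rank clusters with linearly independent spans. Let $r$ be the rank of the cluster containing a given arm in the finest such splitting. On **every** arm set, the optimal least-squares radius for that arm is $\widetilde\Theta(\sqrt r)$, and **every** estimator that is valid under all sampling rules needs radius $\Omega(r^{1/4})$. The exponent $1/4$ is sharp. Both lower bounds use only two batches of pulls.

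## 1 Introduction

An optimistic linear bandit algorithm bounds its error on each arm by a *radius* times a *width*. The width is the standard error that least squares would have if the design were fixed. The radius pays for adaptivity, and is $\widetilde O(\sqrt d)$ in OFUL (Abbasi-Yadkori et al., 2011).

The Coordinate Basis Linear Bandit (CBL) of Yang, Xie and Lian (2026) partitions the arms into clusters of rank at most $l$ and runs one regression per cluster. Its radius is only $\widetilde O(\sqrt l)$. In exchange, each width uses the data of a single cluster and can be far larger than the pooled width. This raises a question:

> On which arm sets can one have both the small radius of CBL and the pooled width of OFUL?

One might expect weak overlap between the clusters, or a better estimator, to be enough. We show that neither is. Every arm set has a finest partition into clusters with linearly independent spans. Write $r$ for the rank of the cluster containing the arm of interest. The contributions are:

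- **A lower bound for every arm set and every estimator.** An interval with coverage $1-\delta$ under all sampling rules needs radius $\Omega((r\ln(1/\delta))^{1/4})$. Thus, if radius $\beta$ is achievable for all arms, the arm set splits into independent clusters of rank $O(\beta^4)$.

- **The least-squares radius of every arm set.** It is $\widetilde\Theta(\sqrt r)$. For two-batch rules it is $\Theta(\sqrt{r+\ln(1/\delta)})$, with universal constants.

- **Sharpness.** The best radius is $\widetilde\Theta(r^{1/4})$ on one arm set. It is $\widetilde\Theta(\sqrt r)$ on another, made of rank-two clusters that share a single direction.

The lower bounds apply once the horizon exceeds a polynomial in $r$ and a condition number of the arms.

## 2 Related Work

**Confidence Intervals under Adaptive Sampling.** Abbasi-Yadkori et al. (2011) give squared radius $O(d\ln T+\ln(1/\delta))$. Lattimore and Szepesvári (2017) reduce the first term to $d\ln(d\ln T)$ for individual arms. An exercise in Chapter 20 of Lattimore and Szepesvári (2020) shows that least squares can need radius $\sqrt d$, by accumulating the biases of separately stopped sample means. Lattimore (2023) obtains $\sqrt{d\ln T}$ in continuous time.

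The closest work is Khamaru et al. (2021), who give a $d\ln T$ lower bound on the normalized squared error of any estimator, even one that knows the sampling rule. All of these lower bounds use covariates designed for the purpose, so they leave open whether a given arm set escapes. Lin et al. (2023) and Praharaj and Khamaru (2025) avoid the dimension factor by restricting the sampling rule. To our knowledge, the arm sets that avoid it have not been characterized.

**Matroids and Networks.** Our structural lemmas follow the line of work showing that minimally connected matroids have many series pairs (Oxley, 1981, building on Murty and Seymour; Borse and Waphare, 2008). Lemma 1 is a standard parallel-connection argument (Brylawski, 1971). Lemma 4 is a quantitative version, for vectors, of the fixed-energy harmonic functions of Abrams and Kenyon (2017); see also Varchenko (1995). Algorithm 1 uses the classical mixture from sparse signal detection (Ingster, 1997). Algorithm 2 exploits selection bias, as in models with data missing not at random.

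## 3 Problem Setting

### 3.1 Notation and Definition

The arm set $\mathcal A$ is a finite set of nonzero vectors in $\mathbb R^d$. The letters $c,C$ denote positive universal constants.

A *circuit* is a minimal linearly dependent set of arms. Being equal or lying in a common circuit is an equivalence relation, whose classes are the *components*. They form the finest partition of $\mathcal A$ into clusters with linearly independent spans. A set with one component is *connected*.

Fix an arm $x$. Let $M$ be its component and $r$ the rank of $M$. Let $\kappa\ge1$ be the largest absolute ratio between two coefficients of the linear dependence on a circuit of $M$, with $\kappa=1$ if there is no circuit. This is the circuit imbalance measure (Ekbatani et al., 2021). We use it only through the following property.

**(K)** If an arm of $M$ is a combination of linearly independent arms of $M$, its coefficients are at most $\kappa$ in absolute value.

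For example, take comparison arms $e_i-e_j$ indexed by the edges of a graph. Then $\kappa=1$, and the components are the blocks of the graph.

We use standard facts about matroids of real vectors (Oxley, 2011).

- A *restriction* deletes elements. A *minor* may also contract an independent set $F$, which projects the remaining vectors onto $F^\perp$.
- Duality preserves connectivity and real representability, and exchanges deletion with contraction. The *corank* is the rank of the dual.
- A *cocircuit* is a circuit of the dual, or equivalently the complement of a hyperplane.
- Adding or removing parallel copies of nonzero vectors does not affect connectivity.
- For any element of a connected matroid, either deleting it or contracting it preserves connectivity (Tutte, 1966).

### 3.2 Stochastic Linear Bandits

Pulling $x_t$ returns $y_t=\langle x_t,\theta\rangle+\eta_t$, where the $\eta_t$ are independent $N(0,1)$ variables. A *sampling rule* chooses arms using the past and its own randomness, and stops after at most $T$ pulls. A *two-batch rule* makes a fixed list of pulls, observes their rewards, and then chooses a second list.

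Let $n_a$ and $\bar y_a$ be the final count and mean reward of arm $a$, and let $V=\sum_a n_aaa^\top$. The *pooled width* $w$ of $x$ is given by

$$
w^2=\min\Big\{\sum_a \frac{g_a^2}{n_a}:\ \sum_a g_aa=x\Big\},\tag{1}
$$

where the sums run over pulled arms. It equals $x^\top V^+x$ when $x$ is in the range of $V$, and is infinite otherwise. For the minimizer $g$, the least-squares estimate of $\langle x,\theta\rangle$ is $\sum_a g_a\bar y_a$.

### 3.3 Valid Radii

Fix $0<\delta\le1/16$ and put $\Lambda=\ln(1/\delta)$. An estimator $\hat\mu$ is a possibly randomized function of the transcript of arms and rewards. A radius $\beta>0$ is *valid* for it if

$$
\Pr\big(|\hat\mu-\langle x,\theta\rangle|>\beta w\big)\le\delta
\qquad\text{for every }\theta\text{ and every sampling rule.}
$$

The self-normalized bounds behind OFUL and CBL are uniform over sampling rules in the same way. Let $\beta^{\rm LS}$ be the infimum of valid radii for least squares, and let $\beta^*$ be the infimum over all estimators.

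Validity is required for every pair of a parameter and a rule. A lower bound may therefore pair each parameter with its own rule.

## 4 Construction

This section builds sampling rules that make estimation hard on an arbitrary connected arm set.

### 4.1 Limitations of Existing Approaches

Accumulating many small biases requires many arms that contribute comparably to the estimate of $x$. A long circuit through $x$ supplies them, but a connected set of large rank may have no circuit longer than four. Moreover, biasing least squares is not enough, because another estimator might detect and remove the bias.

We show that every connected set of large rank contains one of two patterns. We then balance the contributions of the arms in the pattern, and give each pattern a rule whose bias cannot be reliably detected.

### 4.2 Two-Batch Sampling Rules

**Paths and Diamonds.** In a connected matroid containing $x$, an *$L$-path* is a set of $L$ elements other than $x$, any two of which form a cocircuit. Equivalently, they are parallel in the dual. A *diamond* consists of two disjoint 2-paths whose union is dependent. In a graph, the model examples are a subdivided edge and two parallel two-edge routes.

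**Lemma 1.** *A connected matroid $K$ of rank $\nu\ge2$ has at most $\nu-2$ parallel classes $P$ for which $K/P$ is disconnected.*

*Proof.* We may keep one element of each parallel class. We use induction on $\nu$. For $\nu=2$, every $K/p$ is loopless of rank one, hence connected.

Suppose $K/p$ is disconnected. Then the ground set is $X\cup Y$, where $X\cap Y=\{p\}$ and the spans of $X$ and $Y$ meet exactly in the line through $p$. Their ranks satisfy $\nu_X,\nu_Y\ge2$ and $\nu_X+\nu_Y=\nu+1$. Both sets are connected, because a direct summand of either that avoids $p$ would be a direct summand of $K$.

Let $q\in X\setminus\{p\}$ be such that $(K|X)/q$ is connected. Since $q\notin\operatorname{span}Y$, contracting $q$ does not change the matroid on $Y$. So $K/q$ is a union of two connected sets sharing $p$, and is connected. The same holds with $X$ and $Y$ exchanged. The count is therefore at most $1+(\nu_X-2)+(\nu_Y-2)=\nu-2$. ∎

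**Lemma 2.** *Let a connected matroid of corank $\nu$ consist of $x$ and $m\ge1$ other elements, and let $L\ge2$. Some connected restriction containing $x$ has at least*

$$
\frac{m-(L-1)\nu}{2L-1}
$$

*disjoint $L$-paths. For $L=2$, this number is $(\mathrm{rank}-1)/3$.*

*Proof.* Work in the dual, which is connected and loopless of rank $\nu$. As long as possible, contract a parallel class that avoids $x$, has fewer than $L$ elements, and leaves the matroid connected. Each step lowers the rank by one and creates no loops. If the final rank is $\nu'\ge1$, we have removed at most $(L-1)(\nu-\nu')$ elements.

Call a remaining class small if it has fewer than $L$ elements other than $x$. By Lemma 1 there are at most $\nu'$ small classes, including possibly that of $x$. So at least $m-(L-1)\nu$ elements other than $x$ lie in classes that are not small. A class with $s\ge L$ such elements supplies $\lfloor s/L\rfloor\ge s/(2L-1)$ paths.

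Contraction in the dual is deletion in the original matroid, so we have found a restriction. The last claim follows from $m+1=\mathrm{rank}+\nu$. ∎

**Lemma 3 (dichotomy).** *Let $k\ge1$ and $L\ge2$ be integers with $8kL\le r$. Then $M$ has a connected minor consisting of $x$ and either $k$ disjoint $L$-paths or $k$ disjoint diamonds.*

*Proof.* Unwanted elements can always be *pruned*: remove them one at a time using Tutte's theorem. Dependent sets of retained elements stay dependent, both in the matroid and in its dual. The dual stays connected, hence loopless. So paths and diamonds survive pruning.

By Lemma 2 and pruning, $M$ has a connected minor $M_1$ consisting of $x$ and $q\ge(r-1)/3$ disjoint 2-paths. Since $r\ge8kL$ and $kL\ge2$, we have $2q\ge5kL$. Let $\nu$ be the corank of $M_1$.

If $\nu\le3k$, Lemma 2 gives a connected restriction of $M_1$ with at least

$$
\frac{5kL-3k(L-1)}{2L-1}\ge k
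$$

disjoint $L$-paths. Pruning finishes this case.

Now let $\nu\ge3k+1$. The dual $M_1^*$ consists of $x$ and $q$ parallel pairs. Delete one member of each pair, leaving a connected matroid of rank $\nu$. By Lemma 2, it has a connected restriction containing $x$ with $k$ disjoint cocircuits $\{a,a'\}$ that avoid $x$.

Restore the deleted partners of all retained elements. This gives a connected restriction of $M_1^*$. If $b,b'$ are the partners of $a,a'$, then $\{a,b,a',b'\}$ is a cocircuit of it. Its dual is a connected minor of $M_1$ in which $\{a,b\}$ and $\{a',b'\}$ are 2-paths whose union is a circuit. This gives $k$ disjoint diamonds, and we prune the rest. ∎

**Balanced Coordinates.** The next lemma rescales the arms so that all contribute equally to $x$.

**Lemma 4.** *Consider a connected minor of $M$ on $\{x\}\cup G$, where $x\notin G$ and $m=|G|\ge1$, with contracted independent set $F$. There are numbers $(f_a)_{a\in G}$ with the following properties.*

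1. *$x-\sum_{a\in G}f_aa\in\operatorname{span}F$, and $1/(\kappa m)\le|f_a|\le\kappa$.*
2. *Suppose $G$ is partitioned into paths, with singletons allowed, and $z\in\mathbb R^G$ has the same average on every part. Then some $\theta\perp F$ satisfies $f_a\langle a,\theta\rangle=z_a$ for all $a\in G$, and $\langle x,\theta\rangle=\sum_a z_a$.*
3. *For every diamond $\{a,b\},\{a',b'\}$, we have $f_aa+f_bb\equiv f_{a'}a'+f_{b'}b'$ modulo $\operatorname{span}F$.*

*Proof.* Project onto $F^\perp$ and work in the span of the projected vectors. By connectivity, $G$ spans this space. Property (K) still holds, since $F$ can be adjoined to any independent set of the minor.

For weights $\omega\in\mathbb R^G$, put $V_\omega=\sum_a\omega_aaa^\top$. Each rational function $\omega\mapsto\langle a,V_\omega^{-1}x\rangle$ is not identically zero. Indeed, take a circuit through $a$ and $x$, remove $x$, and extend to a basis $B\subseteq G$. At $\omega=\mathbf 1_B$, the function equals the nonzero coefficient of $a$ in the expansion of $x$.

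Choose positive weights at which none of these functions vanishes. Put $u_0=V_\omega^{-1}x$ and $g_a=\omega_a\langle a,u_0\rangle\ne0$. Then $x=\sum_ag_aa$, so

$$
\mathcal P=\{u:\ \langle x,u\rangle=m,\ \ g_a\langle a,u\rangle\ge0\text{ for all }a\in G\}
$$

is bounded. A positive multiple of $u_0$ lies in $\mathcal P$ and satisfies all the inequalities strictly. Let $u$ maximize $\prod_a g_a\langle a,u\rangle$ on $\mathcal P$, and set $f_a=1/\langle a,u\rangle$. The Lagrange condition says that $\sum_af_aa$ is a multiple of $x$. Pairing with $u$ shows that the multiple is one.

The set $\{h:\sum_ah_aa=x,\ h_a/f_a\ge0\}$ contains $f$. It is bounded, since its points satisfy $\sum_ah_a/f_a=m$. Its vertices have independent supports, so (K) gives $|f_a|\le\kappa$.

Each vertex $v$ of $\mathcal P$ is orthogonal to a set of arms that forms a basis together with $x$. Expanding $a$ in this basis gives $|\langle a,v\rangle|\le\kappa m$. By convexity the same holds for $u$, which proves part 1.

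If $\{a,b\}\subseteq G$ is a cocircuit, some $v_{ab}$ is orthogonal to all other elements, including $x$, and has $f_a\langle a,v_{ab}\rangle=1$. Part 1 forces $f_b\langle b,v_{ab}\rangle=-1$. For part 2, start from $su$, where $s$ is the common average, and add multiples of these vectors within each path.

For part 3, take a nonzero linear dependence $h$ on the diamond. Pairing it with $v_{ab}$ and $v_{a'b'}$ gives $h_a/f_a=h_b/f_b$ and $h_{a'}/f_{a'}=h_{b'}/f_{b'}$. Pairing it with $u$ shows that these two ratios sum to zero. ∎

**Selection Strategy.** A choice between two Gaussian samples can completely hide the sign of their mean.

**Lemma 5.** *Let $Y,Y'$ be independent $N(1/4,1)$ variables. There is a randomized rule, symmetric in $Y$ and $Y'$, that keeps one of them so that the kept value has an even density.*

*Proof.* Let $\phi$ be the standard normal density. Write $\phi(y-1/4)=p_0(y)+p_1(y)$, where $p_0(y)=\phi(|y|+1/4)$ is even. Then $p_1$ vanishes for $y\le0$. For $y\ge0$,

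$$
p_1(y)=(e^{y/2}-1)p_0(y),\qquad
\int_y^\infty p_1=\int_{y-1/4}^{y+1/4}\phi\le\tfrac12\phi(y)e^{y/4}.
$$

In particular $\rho=\int p_1\le1/5$. Define $\psi(y)=2p_1(y)\int_y^\infty p_1$. It satisfies

$$
0\le\psi(y)\le\phi(y)e^{3y/4}p_0(y)\le0.53\,p_0(y).
$$

Hence $h(y)=\psi(-y)/((1-\rho)p_0(y))$ lies in $[0,1]$.

Independently mark each sample, with probability $p_1/(p_0+p_1)$ evaluated at its value. Then proceed as follows.

- If exactly one is marked, keep the other. This contributes $2\rho p_0(y)$ to the density of the kept value.
- If both are marked, keep the smaller. This contributes $\psi(y)$.
- If neither is marked, keep $Y$ with probability $(1+h(Y)-h(Y'))/2$, and otherwise keep $Y'$. This contributes $(1-\rho-\int p_0h)\,p_0(y)+\psi(-y)$.

The sum of the three contributions is even. ∎

By symmetry, the index of the kept sample is uniform and independent of the kept value. For mean $-1/4$, apply the rule to $-Y,-Y'$. The index and kept value then have the same joint law for both means.

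**Blocks.** Fix a minor as in Lemma 4 with $m\le2r$, and put $n=(2r\kappa)^2$, so that $nf_a^2\ge1$. A *block* of arm $a$ consists of $\lfloor nf_a^2\rfloor\ge nf_a^2/2$ pulls. We specify parameters $\theta\perp F$ through

$$
z_a=\sqrt n\,f_a\langle a,\theta\rangle .
$$

All choices of $z$ below are realizable by Lemma 4(2), and $\sqrt n\langle x,\theta\rangle=\sum_az_a$.

To handle rounding, view the rewards in the first block of $a$ as unit increments of a Brownian motion $W_a$ with drift $\langle a,\theta\rangle$. Put

$$
Z_a=\frac{W_a(nf_a^2)}{\sqrt n\,f_a}\sim N(z_a,1).
$$

Given $Z_a$, the block comes from a Brownian bridge, whose law does not depend on $\theta$. The rule paired with $\theta$ can generate $Z_a$ by simulating the last fractional increment.

Both rules below also pull each arm of $F$ exactly $\lceil25nr^3\kappa^4\rceil$ times in the first batch. These rewards are pure noise.

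> **Algorithm 1: Path rule** ($G$ consists of $k$ disjoint $L$-paths)
>
> 1. Under hypothesis 0, set $z=0$. Under hypothesis 1, select one uniformly random arm in each path, and set $z_a=1/2$ on the selected arms and $z_a=0$ elsewhere.
> 2. First batch: pull one block of every arm of $G$.
> 3. Under hypothesis 0, now select one arm in each path, with probabilities proportional to $e^{Z_a/2}$.
> 4. Second batch: pull $L$ more blocks of every unselected arm.

> **Algorithm 2: Diamond rule** ($G$ consists of $k$ disjoint diamonds)
>
> Put $s=-1/4$ under hypothesis 0 and $s=1/4$ under hypothesis 1. Independently in each diamond $\{a,b\},\{a',b'\}$:
>
> 1. Draw independent $\gamma,\gamma'$ uniformly from $[-8k,8k]$. Set $(z_a,z_b,z_{a'},z_{b'})=(s-\gamma,\gamma,s-\gamma',\gamma')$.
> 2. First batch: pull one block each of $a$ and $a'$.
> 3. Apply the selection rule for mean $s$ to $Y=Z_a+\gamma$ and $Y'=Z_{a'}+\gamma'$.
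> 4. Second batch: pull one block of $b$ if $Y$ is kept, and one block of $b'$ otherwise.

In each algorithm, step 1 draws a parameter together with a two-batch rule. Arms within a batch are pulled in a fixed order. A block has at most $n\kappa^2$ pulls and $|F|\le r$, so each algorithm makes at most $C(r\kappa)^6$ pulls.

## 5 Theoretical Results

### 5.1 Radius Analysis

**Theorem 1.** *For every finite arm set, every arm $x$, every $\delta\le1/16$ and every $T\ge C(r\kappa)^6$,*

$$
\beta^*\ge c\Big((r\Lambda)^{1/4}+\sqrt\Lambda\Big),\tag{2}
$$

$$
c\sqrt{r+\Lambda}\ \le\ \beta^{\rm LS}\ \le\ C\sqrt{r\ln T+\Lambda}.\tag{3}
$$

*If validity is required only for two-batch rules, both lower bounds still hold, and the factor $\ln T$ can be removed from (3).*

The law of the iterated logarithm already forces the least-squares radius to grow with $T$ under optional stopping. These lower bounds do not rely on that effect, since they use two batches and a polynomial horizon.

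We prove (2) here and (3) in Section 5.2. The main step is the following lemma.

**Lemma 6.** *Let $T\ge C(r\kappa)^6$. Suppose a connected minor of $M$ consists of $x$ and at most $2r$ other elements, which form either $k$ disjoint $L$-paths with $k\le L\Lambda$, or $k$ disjoint diamonds. Then $\beta^*\ge\sqrt k/9$, even for two-batch rules.*

*Proof.* Let $P_0,P_1$ be the transcript laws under the two hypotheses. Suppose the two values of $\sqrt n\langle x,\theta\rangle$ differ by $\Delta$, and $\sqrt n\,w\le W$ always. A valid radius below $\Delta/(2W)$ would give a test with both error probabilities at most $\delta$. Therefore

$$
1-\mathrm{TV}(P_0,P_1)>2\delta\quad\Longrightarrow\quad\beta^*\ge\frac{\Delta}{2W}.\tag{4}
$$

We also use the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$.

*Bounding the width.* Suppose $x=\sum_{a\in G}g_aa+\sum_{b\in F}h_bb$ with $|g_a|\le2|f_a|$. Extend $F$ to a basis of $M$ and compare coefficients. Property (K) gives $|h_b|\le\kappa+2m\kappa^2\le5r\kappa^2$. The arms of $F$ therefore contribute at most $1/n$ to the sum in (1). If arm $a$ receives $t_a$ blocks, then

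$$
nw^2\le1+\sum_{a\in G:\ g_a\ne0}\frac{2(g_a/f_a)^2}{t_a}.\tag{5}
$$

*Paths.* Run Algorithm 1, for which $\Delta=k/2$. Taking $g=f$ in (5) gives

$$
nw^2\le1+2k+\frac{2k(L-1)}{L+1}\le5k.
$$

Step 3 samples from the conditional law of the selected arms given $Z$ under hypothesis 1. All second-batch arms have mean zero under both hypotheses. Hence the transcript has the same conditional law given $Z$ under both.

On one path, the likelihood ratio of $Z$ is $L^{-1}\sum_ae^{Z_a/2-1/8}$. Its second moment under hypothesis 0 is $1+(e^{1/4}-1)/L$. Data processing and Jensen's inequality give

$$
\mathrm{KL}(P_1\|P_0)\le k\ln\Big(1+\frac{e^{1/4}-1}{L}\Big)\le0.3\Lambda .
$$

Thus $1-\mathrm{TV}\ge\frac12\delta^{0.3}>2\delta$. By (4), $\beta^*\ge\sqrt k/(4\sqrt5)\ge\sqrt k/9$.

*Diamonds.* Run Algorithm 2. Here $\sum_az_a=2ks$, so $\Delta=k$. By Lemma 4(3), we may take $g=2f$ on the kept pairs and $g=0$ on the discarded pairs. Then (5) gives $nw^2\le1+16k\le17k$.

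Consider one diamond. Its rewards can be generated, without knowing the hypothesis, from

$$
(J,\ Y_{\rm kept},\ \gamma_{\rm kept})\qquad\text{and}\qquad Y_{\rm disc}-\gamma_{\rm disc},
$$

where $J$ is the kept index and "disc" denotes the discarded pair. The variables $Y,Y'$ are independent $N(s,1)$, and are independent of $\gamma,\gamma'$. By Lemma 5, the triple has the same law under both hypotheses.

Given the triple and $Y_{\rm disc}$, the variable $\gamma_{\rm disc}$ is still uniform on $[-8k,8k]$. So $Y_{\rm disc}-\gamma_{\rm disc}$ is within total variation distance $|Y_{\rm disc}|/(16k)$ of that uniform law. Also $\mathbb E|Y_{\rm disc}|\le\mathbb E|Y|+\mathbb E|Y'|\le4$.

Summing over the $k$ independent diamonds, both $P_0$ and $P_1$ are within distance $1/4$ of a common law. Thus $1-\mathrm{TV}\ge1/2>2\delta$. By (4), $\beta^*\ge\sqrt k/(2\sqrt{17})\ge\sqrt k/9$. ∎

*Proof of (2).* First pull $x$ once, with mean either $0$ or $\sqrt{\Lambda/2}$. The width is one, the KL divergence is $\Lambda/4$, and $\frac12\delta^{1/4}>2\delta$. The testing argument behind (4) gives $\beta^*\ge\sqrt{\Lambda/8}$. This proves (2) when $r<32\Lambda$.

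Otherwise set $L=\lfloor\sqrt{r/(8\Lambda)}\rfloor\ge2$ and $k=\lfloor L\Lambda\rfloor$. Then

$$
8kL\le r,\qquad k\le L\Lambda,\qquad k\ge\tfrac14\sqrt{r\Lambda/8}.
$$

Lemma 3 supplies a minor to which Lemma 6 applies. Hence $\beta^*\ge c(r\Lambda)^{1/4}$ as well. ∎

The ridge width $\|x\|_{(V+\lambda I)^{-1}}$ is at most $w$, so (2) also covers intervals based on it. The vectors $z$ above are bounded, so increasing $n$ puts all the parameters in any prescribed ball $\|\theta\|\le S$. The required horizon then depends also on $S$ and the arms.

### 5.2 Least Squares and the Equivalence with Clustering

*Proof of the lower bound in (3).* Since $\beta^{\rm LS}\ge\sqrt{\Lambda/8}$, it suffices to prove $\beta^{\rm LS}\ge\sqrt r/24$ for $r$ above a universal constant.

Choose a basis $B\ni x$ of $M$. The supports of the other arms in this basis form a connected hypergraph on $B$, since otherwise $M$ would split. At most $r-1$ of those arms suffice to connect $B$. We thus have a connected set of rank $r$ that contains $x$ and has at most $2r-1$ arms.

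Lemma 2 gives a connected restriction $\{x\}\cup G$ with $m=|G|<2r$ and $q\ge(r-1)/3$ disjoint 2-paths. Apply Lemma 4 with $F=\emptyset$. For this proof, take $n=(m+1)(\kappa m)^2$ in the definition of a block, so that $nf_a^2\ge m+1$.

Set $\theta=0$. In the first batch, pull two blocks of each paired arm and three blocks of each other arm of $G$. Let $\xi_a$ be $\sqrt nf_a$ times the mean reward of $a$ so far. In the second batch, give four more blocks to the member of each pair with the smaller $\xi_a$. This takes $O((r\kappa)^4)$ pulls.

Let $t_a$ be the final number of blocks. Then $1/t_a$ has average $1/3$ on every pair and every singleton. By Lemma 4(2), some vector $v$ satisfies $t_anf_a^2\langle a,v\rangle=f_a$ for all $a\in G$. This is the optimality condition for $f$ in (1) with the unrounded counts $t_anf_a^2$. The optimal value for those counts is $m/(3n)$.

The actual counts are between $m/(m+1)$ and $1$ times the unrounded counts. Therefore

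$$
\frac m{3n}\le w^2\le\sum_a\frac{f_a^2}{n_a}\le\frac{m+1}{3n}\le\frac rn .
$$

For the actual minimizer $g$, the Pythagorean identity gives $\sum_a(f_a-g_a)^2/n_a\le1/(3n)$. By Cauchy–Schwarz,

$$
n\Big(\sum_a(f_a-g_a)\bar y_a\Big)^2\le\frac13\sum_an_a\bar y_a^2.\tag{6}
$$

Each $n_a$ takes at most two values, so the right side has expectation at most $2m/3$.

In the sum $\sqrt n\sum_af_a\bar y_a$, a pair $\{a,b\}$ contributes

$$
\max(\xi_a,\xi_b)+\tfrac13\min(\xi_a,\xi_b)+\text{centered second-batch noise}.
$$

The variables $\xi_a,\xi_b$ are independent centered Gaussians with variances in $[1/2,1]$. The mean contribution is therefore $\frac13\mathbb E|\xi_a-\xi_b|\ge1/4$. Unpaired arms contribute mean zero. The contributions of the different pairs and singletons are independent and have bounded variance.

So this sum has mean at least $(r-1)/12$ and variance $O(r)$. Apply Chebyshev's inequality to it and Markov's inequality to (6). For large $r$, with probability at least $1/2$,

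$$
\sum_ag_a\bar y_a\ge\frac r{24\sqrt n}\ge\frac{\sqrt r}{24}\,w .
$$

The true mean is zero, which proves the claim. ∎

*Proof of the upper bounds.* The spans of the components are independent, so the minimizer in (1) is supported on $M$. We may therefore ignore pulls outside $M$. The estimate and width are invariant under changes of coordinates, so take a basis of arms of $M$ as the standard basis of $\mathbb R^r$. By (K), each arm has squared norm at most $r\kappa^2$.

The matrix of any other basis of arms has an inverse with entries at most $\kappa$ in absolute value. Its singular values are therefore at least $1/(r\kappa)$. Extending a maximal independent set of pulled arms to a basis shows that all nonzero eigenvalues of $V$ are at least $\lambda=(r\kappa)^{-2}$.

Put $\zeta=\sum_t\eta_tx_t$, which lies in the range of $V$. The estimation error is at most $w\|\zeta\|_{V^+}$. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta$, simultaneously at all times,

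$$
\|\zeta\|^2_{(V+\lambda I)^{-1}}\le2\Lambda+\ln\det(I+V/\lambda).
$$

On this event,

$$
\|\zeta\|^2_{V^+}\le2\|\zeta\|^2_{(V+\lambda I)^{-1}}\le4\Lambda+2r\ln(1+Tr^2\kappa^4).
$$

This proves (3), since $T\ge C(r\kappa)^6$.

For two batches, split $\zeta$ and $V$ by batch. Then $\|\zeta\|_{V^+}\le\|\zeta_1\|_{V_1^+}+\|\zeta_2\|_{V_2^+}$. Conditionally on the design of its batch, each term is a chi variable with at most $r$ degrees of freedom. With probability at least $1-\delta$, their sum is at most $2\sqrt r+2\sqrt{2\ln(2/\delta)}$. This completes the proof of Theorem 1. ∎

**Corollary 1.** *Suppose $T$ meets the threshold of Theorem 1 for every arm.*

1. *If every arm has an estimator with valid radius $\beta$, then $\mathcal A$ splits into clusters with independent spans and rank $O(\beta^4/\Lambda)$. If the estimator is least squares, the rank is $O(\beta^2)$.*
2. *Conversely, suppose $\mathcal A$ splits into clusters with independent spans and rank at most $l$. Then pooled and clusterwise least squares have the same estimates and widths, and radius $O(\sqrt{l\ln T+\Lambda})$ is valid for each arm.*

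*Proof.* For part 1, take the components as clusters and apply Theorem 1. For part 2, every component lies in one cluster, and the minimizer in (1) is supported on the component of $x$. Now apply (3). ∎

A small pooled radius thus has a computational consequence. Whenever it is achievable, running CBL's coordinate updates on the components maintains the full regression statistics, with updates costing $O(l^2)$ for the rank $l$ given by part 1.

### 5.3 Sharpness Analysis

Theorem 1 places $\beta^*$ between $r^{1/4}$ and $r^{1/2}$, up to logarithms. Both ends occur with $\kappa=1$.

**Theorem 2.** *Let $r\ge3$.*

1. *For $\mathcal A=\{e_1,\dots,e_r,x\}$ with $x=\sum_ie_i$, and every $T$,*
$$
\beta^*\le6r^{1/4}\sqrt{\ln(2(r+2)T/\delta)}.
$$
2. *For $\mathcal A=\{x\}\cup\{e_i,\ x-e_i:\ i<r\}$ with $x=e_r$, and $T\ge Cr^6$,*
$$
\beta^*\ge\tfrac19\sqrt{\lfloor(r-1)/2\rfloor}.
$$

*Proof.* For part 1, put $\Lambda'=\ln(2(r+2)T/\delta)$. Draw $T$ noise variables for each arm in advance, and let $\bar\eta_{a,s}$ be the mean of the first $s$. By a union bound, with probability at least $1-\delta$, for all arms $a$ and all $s\le T$,

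$$
|\bar\eta_{a,s}|\le\sqrt{2\Lambda'/s},\qquad
\Big|\sum_{i=1}^r\bar\eta_{e_i,s}\Big|\le\sqrt{2r\Lambda'/s}.
$$

Let $R=\sum_i1/n_{e_i}$, so that $w^2=(n_x+1/R)^{-1}$. We may assume $w<\infty$. If $n_x\ge1/R$, output $\bar y_x$. Its error is at most $2\sqrt{\Lambda'}\,w$.

Otherwise $R\le2w^2$. Put $s=\lceil\sqrt r/R\rceil$, which is at most $T$ because $R\ge r^2/T$. Average the first $\min(n_{e_i},s)$ rewards of each $e_i$, and output the sum of these averages.

Let $I=\{i:n_{e_i}<s\}$. Each $i\in I$ has $1/n_{e_i}>R/\sqrt r$, so $|I|\le\sqrt r$. By Cauchy–Schwarz, the error is at most

$$
\Big|\sum_i\bar\eta_{e_i,s}\Big|+\sum_{i\in I}\big|\bar\eta_{e_i,n_{e_i}}-\bar\eta_{e_i,s}\big|
\le\sqrt{2\Lambda'R\sqrt r}+2\sqrt{2\Lambda'|I|R}
\le6r^{1/4}\sqrt{\Lambda'}\,w .
$$

For part 2, each pair $\{e_i,x-e_i\}$ forms a circuit with $x$. It is also a cocircuit, since these are the only arms with a nonzero $i$th coordinate. Any two such pairs form a diamond. Restrict to $x$ and $\lfloor(r-1)/2\rfloor$ disjoint diamonds, and apply Lemma 6. ∎

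The second arm set is a union of rank-two clusters whose spans share only the line through $x$. On these clusters, CBL's radius is logarithmic. With the pooled width, every estimator needs radius $\Omega(\sqrt d)$, where $d=r$.

## 6 Conclusion

This paper determines when the small radius of a cluster-based linear bandit is compatible with pooling. The governing quantity is the rank $r$ of an arm's component. Least squares needs radius $\widetilde\Theta(\sqrt r)$ on every arm set, and no estimator can improve on order $r^{1/4}$. Linearly independent low-rank clusters are therefore the only structure that permits a small pooled radius under arbitrary sampling.

The results have two limitations. They concern intervals that are valid for all sampling rules, so they do not exclude smaller radii tailored to one algorithm, and they are not regret lower bounds. They also leave open where a given arm set falls between the two sharp exponents $1/4$ and $1/2$.

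## 7 Use of AI Tools

This paper was produced by an AI system. The proofs have not been checked with a proof assistant.
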